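\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Processability by Lemke's Algorithm Is PSPACE-Complete, Even for Completely Hidden $Z$-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Lemke's algorithm processes a matrix $A$ if it finds a solution of the linear complementarity problem LCP$(q,A)$ for every $q$ for which the problem is feasible. Many sufficient conditions for this property are known. We prove that, for the standard covering vector and lexicographic tie-breaking, deciding whether a rational matrix has the property is PSPACE-complete. This holds even for completely hidden $Z$-matrices whose feasible problems all have an explicit solution with at most one nonzero coordinate. Hence no condition in the polynomial hierarchy characterizes the processable matrices, unless that hierarchy equals PSPACE. For general matrices, deciding whether the same algorithm finds a solution for every $q$ is also PSPACE-complete.\\

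\noindent{\bf Keywords:} Linear complementarity problem, Lemke's algorithm, hidden $Z$-matrix, completely hidden $Z$-matrix, PSPACE-completeness.\\

\noindent{\bf AMS subject classifications:} 90C33, 90C60, 68Q17, 15B99.
\end{abstract}

\section{Introduction}
For a matrix $A\in R^{n\times n}$ and a vector $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
\begin{equation}\label{feas}
z\ge 0,\qquad q+Az\ge 0,
\end{equation}
\begin{equation}\label{comp}
z^T(q+Az)=0.
\end{equation}
The problem is feasible if (\ref{feas}) has a solution. The classical method for it is Lemke's algorithm \cite{lemke}, which stops either with a solution or on a ray. The algorithm \emph{processes} $A$ if it stops on a ray only when the problem is infeasible.

Which matrices are processed is one of the oldest questions of the subject. Lemke \cite{lemke} proved that copositive-plus matrices are. Eaves \cite{eaves} and Garcia \cite{garcia} found larger classes, and many of the matrix classes in \cite{cps} were introduced for this purpose. These results give sufficient conditions only.

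Hidden $Z$-matrices are a natural place to look for a complete answer. A matrix $A$ is \emph{hidden $Z$} if
\begin{equation}\label{hz}
AX=Y,\qquad r^TX+s^TY>0
\end{equation}
for some $Z$-matrices $X,Y$ and some vectors $r,s\ge0$. It is \emph{completely hidden $Z$} if this is true of every principal submatrix. Mangasarian \cite{mangasarian} showed that under (\ref{hz}) a single linear program solves each feasible LCP$(q,A)$. The class was studied further in \cite{pang,dubey,jana}. Jana, Dutta and Das \cite{jana} give sufficient conditions for a matrix to be completely hidden $Z$. Building on Pang \cite{pang}, they also show that a hidden $Z$-matrix with positive game value is a $P$-matrix, so that Lemke's algorithm processes it. Their conclusion asserts processability for hidden $Z$-matrices without this hypothesis. Some hypothesis is needed, as \cite{kebbiche} and Example \ref{ex} below show. This leaves the problem of finding the exact condition.

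We show that the exact condition is as hard to test as any property decidable in polynomial space. We use the standard form of the algorithm, with the all-ones covering vector and lexicographic tie-breaking. Theorem \ref{main} states that \emph{deciding whether it processes a rational matrix is PSPACE-complete, even for completely hidden $Z$-matrices}. By comparison, recognizing $P$-matrices \cite{coxson}, semimonotone matrices \cite{tseng} or sufficient matrices \cite{mvv} is coNP-complete. Unless the polynomial hierarchy collapses, no condition of that kind describes the reach of Lemke's algorithm.

The closest earlier results concern one run of a pivoting method. Goldberg, Papadimitriou and Savani \cite{gps} proved that finding an equilibrium computed by the Lemke--Howson algorithm is PSPACE-complete. Goldberg \cite{goldberg} proved such a result for path following in the plane, and \cite{apr,fs} did so for simplex rules. In those problems all the data are given, and the reduction can place a computation in them. Here only $A$ is given, and an instance with a positive answer must succeed for \emph{every} feasible $q$. A change of $q$ shifts the threshold of every gate in a simulated circuit, and can switch any set of gates off. Our main construction makes the algorithm test its own right-hand side before it runs the computation, in such a way that every failed test leads to a solution. To our knowledge, the complexity of processability has not been determined before.

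Section 2 describes the path followed by the algorithm and proves membership in PSPACE. Section 3 proves hardness in three steps. We pass from general matrices to completely hidden $Z$-matrices, we reduce to right-hand sides that are positive, and we then encode a quantified Boolean formula. Section 4 states what remains open.

\section{Preliminaries}
Vectors are columns, $e$ is the all-ones vector of the appropriate size, and $a^+=\max(a,0)$. A $Z$-matrix is a square matrix with no positive entry off the diagonal. A statement holds for \emph{almost all} $q$ if it holds outside a finite union of hyperplanes.

For $M\in R^{n\times n}$ and $q,d\in R^n$, let $\Gamma(q,M,d)$ be the set of pairs $(t,z)$ such that
\begin{equation}\label{param}
w=q+td+Mz\ge0,\qquad z\ge0,\qquad z^Tw=0 .
\end{equation}
The parameter $t$ may have either sign. We call $w_i$ the \emph{slack} of $z_i$. The vector $q$ is \emph{generic} if it is not in the span of fewer than $n$ columns of $[I,M,d]$. Almost all $q$ are generic. The connected components of the set of generic vectors are called \emph{chambers}. The next lemma is the usual basis of complementary pivoting.

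\begin{lemma}\label{curve}
If $q$ is generic, then each component of $\Gamma(q,M,d)$ is a simple closed polygon or a simple polygonal line with a ray at each end.
\end{lemma}
\begin{proof}
At any solution, $d$ and the columns of the nonzero variables among $z,w$ have rank $n$. So at most one index has $z_i=w_i=0$. If there is none, the set is locally a line. If there is one, these columns form a basis. The set is then locally the union of the two half-lines obtained by raising $z_i$ or $w_i$. Finally, the set is a finite union of closed polyhedra.
\end{proof}

In particular, any simple curve that we exhibit in $\Gamma(q,M,d)$ runs along a component. We shall identify paths in this way.

For generic $q$, the \emph{Lemke path} $\Pi(q,M)$ is the component of $\Gamma(q,M,e)$ that contains $(t,0)$ for all large $t$. Lemke's algorithm walks along it from that end. It returns a solution when $t$ reaches $0$, and it stops on a ray if $t>0$ on the whole path. For an arbitrary $q$, the lexicographic rule makes the pivots that belong to the generic vector $q(\epsilon)=q+(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$ with small $\epsilon>0$. See \cite[Chapter 4]{cps}. Note that
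\begin{equation}\label{shift}
\Gamma(q+\tau e,M,e)=\{(t-\tau,z):(t,z)\in\Gamma(q,M,e)\}.
\end{equation}
If $q$ is generic, so is $q+\tau e$ for all but finitely many $\tau$.

\begin{defn}
Lemke's algorithm \emph{processes} $M$ if it returns a solution whenever LCP$(q,M)$ is feasible. It \emph{solves} $M$ if it returns a solution for every $q$.
\end{defn}

\begin{lemma}\label{generic}
The outcome of Lemke's algorithm and the feasibility of LCP$(q,M)$ are constant on each chamber. To prove that the algorithm processes or solves $M$, it is enough to consider almost all $q$. For rational $M$, both properties can be decided in polynomial space.
\end{lemma}
\begin{proof}
For each basis $G$ of $[I,-M,-e]$, the signs of $G^{-1}q$ are constant on a chamber. These signs determine both the pivots and feasibility. Success for almost all (feasible) $q$ therefore gives success for all generic (feasible) $q$. Now let $q$ be arbitrary. If $q$ is feasible, so is $q(\epsilon)$. A complementary basis that is feasible for $q(\epsilon)$ for all small $\epsilon$ is also feasible for $q$. This proves the second assertion.

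For rational $M$, a chamber is defined by inequalities $h^Tq>0$ in which each $h$ has polynomial size. Applying \cite[Theorem 10.2]{schrijver} to the inequalities $h^Tq\ge1$ shows that it contains a rational point of polynomial size. We run through all vectors of that size, test feasibility and execute the algorithm. Only the current vector and the current tableau need to be stored.
\end{proof}

Hardness will come from the following result.

\begin{theorem}[\cite{sm}]\label{qbf}
It is PSPACE-complete to decide the truth of a formula $\Phi=Q_1a_1\cdots Q_ka_k\,\phi(a_1,\dots,a_k)$, where each $Q_i$ is $\exists$ or $\forall$ and $\phi$ is a Boolean formula in conjunctive normal form.
\end{theorem}

\section{Main results}
We begin with a small completely hidden $Z$-matrix that is not processed.

\begin{examp}\label{ex}
Let
\[
A=\begin{bmatrix}-1&1\\1&-2\end{bmatrix},\qquad
X=\begin{bmatrix}-2&-1\\-1&-1\end{bmatrix},\qquad
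q=\begin{bmatrix}-1\\3\end{bmatrix}.
\]
Then (\ref{hz}) holds with $Y=I$, $r=0$ and $s=e$. Matrices of order one are $Z$-matrices, so $A$ is completely hidden $Z$. The vector $z=(1,2)^T$ solves LCP$(q,A)$. Lemke's algorithm stops on the ray $t=1+z_1$, $z_2=0$.
\end{examp}

The first theorem transfers the behaviour of the algorithm on an arbitrary matrix to a completely hidden $Z$-matrix. One extra variable makes the path turn around and retrace its steps.

\begin{theorem}\label{border}
Let $B\in R^{n\times n}$, let $K>\max_{i,j}|B_{ij}|$, and put
\begin{equation}\label{A}
A=\begin{bmatrix}B-Kee^T&e\\-Ke^T&-1\end{bmatrix}.
\end{equation}
Give the last coordinate the index $0$.
\begin{enumerate}[(i)]
\item $A$ is a completely hidden $Z$-matrix.
\item If LCP$((q,q_0),A)$ is feasible, then $z=0$, $z_0=q_0$ is a solution.
\item Lemke's algorithm processes $A$ if and only if it solves $B$.
\end{enumerate}
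\end{theorem}
\begin{proof}
(i) The matrices
\[
X=\begin{bmatrix}I&0\\-Ke^T&-1\end{bmatrix},\qquad
Y=AX=\begin{bmatrix}B-2Kee^T&-e\\0&1\end{bmatrix}
\]
are $Z$-matrices. With $r=(e,0)$ and $s=(0,1)$ we get $r^TX+s^TY=e^T$. A principal submatrix that contains the index $0$ again has the form (\ref{A}). Any other principal submatrix is a $Z$-matrix.

(ii) The equations in (\ref{param}), for $A$ and $d=e$, give
\begin{equation}\label{sums}
\begin{aligned}
q_0+t&=w_0+z_0+Ke^Tz,\\
q_i+q_0+2t&=w_i+w_0+\textstyle\sum_j(2K-B_{ij})z_j .
\end{aligned}
\end{equation}
Let $t^*$ be the largest of the numbers $-q_0$ and $-(q_i+q_0)/2$. By (\ref{sums}), every point with nonnegative variables and slacks satisfies
\begin{equation}\label{low}
t\ge t^*+w_0/2 .
\end{equation}
On the other hand, the half-line
\[
H=\{z=0,\ z_0=q_0+t,\ t\ge t^*\}
\]
lies in $\Gamma((q,q_0),A,e)$. So the problem is feasible exactly when $t^*\le0$, and then the point of $H$ with $t=0$ is a solution.

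(iii) With $t'=t+z_0-Ke^Tz$ the equations become
\[
w=q+t'e+Bz,\qquad w_0=q_0+t'-2z_0 .
\]
Hence a point $(t',z)$ of $\Gamma(q,B,e)$ with $t'\ge-q_0$ has two lifts to $\Gamma((q,q_0),A,e)$. The first has $z_0=0$ and the second has $w_0=0$. They coincide when $t'=-q_0$. By Lemma \ref{generic} we may take $(q,q_0)$ generic for $A$ and $q$ generic for $B$.

Suppose that the algorithm solves $B$. By (\ref{shift}), $t'$ is unbounded below on $\Pi(q,B)$. Follow this path from $t'=+\infty$ to the first point with $t'=-q_0$. The two lifts of this part form a connected set. The first contains the initial ray of $\Pi((q,q_0),A)$, and the second contains all points of $H$ with large $t$. Thus $H\subseteq\Pi((q,q_0),A)$. If the problem is feasible, the path reaches $t=t^*\le0$, and the algorithm returns a solution.

Suppose that the algorithm does not solve $B$. Then $t'>0$ on $\Pi(q,B)$ for all $q$ in some chamber. Choose $q$ in that chamber and $q_0>0$. The first lift of the whole of $\Pi(q,B)$ is then $\Pi((q,q_0),A)$, and $w_0>q_0$ on it. By (\ref{low}), $t>t^*+q_0/2$ on this path. Choose $\tau$ between $t^*$ and $t^*+q_0/2$ so that $(q,q_0)+\tau e$ is generic. This right-hand side is feasible. By (\ref{shift}), the algorithm stops on a ray.
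\end{proof}

Next we show that the algorithm can simulate a system in which $d$ is arbitrary and the right-hand side is known to be positive. In such a system we write $x$ for the parameter and $b$ for the right-hand side.

\begin{defn}
Let $M\in R^{n\times n}$, $d\in R^n$, and let $\lambda(x,z)$ be a linear form. For generic $b>0$, the \emph{forward path} starts at $(x,z)=(0,0)$ and follows $\Gamma(b,M,d)$, setting out in the direction of increasing $x$. We call $(M,d,\lambda)$ a \emph{forward system} if, for every generic $b>0$, we have $x>0$ on the forward path after its first point. The path then ends in a ray. A forward system is
\begin{itemize}
\item[--] \emph{ascending} if $\lambda\to+\infty$ on that ray for every generic $b>0$;
\item[--] \emph{descending} if $\lambda\to-\infty$ on that ray for every generic $b$ in some nonempty open set of positive vectors.
\end{itemize}
\end{defn}

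\begin{theorem}\label{start}
From a rational forward system of order $n$ one can compute in polynomial time a rational matrix $B$ of order $n+3$ with the following property. If the system is ascending, Lemke's algorithm solves $B$. If the system is descending, it does not.
\end{theorem}
\begin{proof}
Put $\theta_i=i/(2n)$ for $1\le i\le n$ and $K=8n^2(1+\max|M_{ij}|+\max|d_i|)$. We add variables $u_1,u_2,u_3$ with slacks $v_1,v_2,v_3$, and use the linear forms
\[
\chi_1=u_1-K(u_3+2\theta^Tz),\qquad \chi_2=u_2-Ke^Tz .
\]
For a right-hand side $(p,q)\in R^3\times R^n$, consider
\begin{equation}\label{switch}
\begin{aligned}
v_1&=p_1+t,\\
v_2&=p_2+t-\chi_1-\chi_2,\\
v_3&=p_3+t+\chi_1-\chi_2,\\
w_i&=q_i+t+\theta_i\chi_1+(1-\theta_i^2)\chi_2+d_iu_3+(Mz)_i .
\end{aligned}
\end{equation}
Let $S$ be the matrix of coefficients of $(u,z)$. Its columns other than that of $u_1$ are as follows.
\[
\begin{array}{c|ccc}
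 &u_2&u_3&z_j\\ \hline
v_1&0&0&0\\
v_2&-1&K&K(1+2\theta_j)\\
v_3&-1&-K&K(1-2\theta_j)\\
w_i&1-\theta_i^2&d_i-K\theta_i&M_{ij}-K(1+\theta_j^2)+K(\theta_i-\theta_j)^2
\end{array}
\]
We have $0<\theta_i\le1/2$, and $(\theta_i-\theta_j)^2\ge1/(4n^2)$ for $i\ne j$. By the choice of $K$, the diagonal entry is a smallest entry in each of these columns.

For a variable $k$ other than $u_1$, let $R_k$ be the direction that raises this variable at rate $1$, changes $t$ at rate $-S_{kk}$ and fixes the other variables. Along $R_k$ the slack of $k$ is constant and no slack decreases. Define
\[
\tilde t=t-\lambda(u_3,z)-2\chi_2+J\chi_1 .
\]
Along $R_{u_2}$ this form has rate $-1$. Along every other $R_k$ the form $\chi_1$ has a negative rate. So we can compute $J$, of polynomial size, for which $\tilde t$ decreases along every $R_k$. Write $t=\tilde t+h^T(u,z)$ and put $B=S+eh^T$. Then (\ref{switch}) is the system (\ref{param}) for $B$ and $e$, with parameter $\tilde t$.

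Let $(p,q)$ be generic. On the Lemke path, $t$ first decreases until some slack vanishes. If it is the slack of a variable $k\ne u_1$, the path ends in a ray with direction $R_k$, and $\tilde t\to-\infty$.

Otherwise $p_1$ is the smallest entry of $(p,q)$, and $t=-p_1$. Now $u_1$ increases until $v_2=0$, and no other slack decreases. Then $u_2$ increases and $u_1$ decreases, with $u_1+u_2=p_2-p_1$. During these two moves
\[
w_i=q_i-p_1+\theta_iu_1+(1-\theta_i^2)u_2>0,\qquad v_3=p_3-p_1+u_1-u_2 .
\]
If $p_3>p_2$, then $u_1$ vanishes before $v_3$. The path ends in a ray with direction $R_{u_2}$, and again $\tilde t\to-\infty$. If $p_3<p_2$, then $v_3$ vanishes first, at
\begin{equation}\label{const}
t=-p_1,\qquad\chi_1=\frac{p_2-p_3}2>0,\qquad\chi_2=\frac{p_2+p_3}2-p_1>0 .
\end{equation}
Keep these three values fixed. Then $v=0$, and the remaining equations read
\[
w=b+u_3d+Mz,\qquad b_i=q_i-p_1+\theta_i\chi_1+(1-\theta_i^2)\chi_2>0 .
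\]
The linear map $(p,q)\mapsto b$ is onto, so $b$ is generic for almost all $(p,q)$. The forward path for $b$ lifts to (\ref{switch}) through
\[
u_3=x,\qquad u_1=\chi_1+K(x+2\theta^Tz),\qquad u_2=\chi_2+Ke^Tz,
\]
because these three numbers are nonnegative. This lift is the rest of the Lemke path, and $\tilde t+\lambda$ is constant on it.

If the system is ascending, then $\tilde t\to-\infty$ for almost all $(p,q)$. By Lemma \ref{generic}, the algorithm solves $B$. Suppose that the system is descending on the open set $U$. Take $q\in U$ and $p$ close to $0$ with $p_1<p_3<p_2$, so that $(p,q)$ and $b$ are generic and $b\in U$. Then $\tilde t\to+\infty$ at both ends of the Lemke path, so $\tilde t$ is bounded below. By (\ref{shift}), the algorithm stops on a ray for some right-hand side.
\end{proof}

It remains to build a forward system from a formula. We first turn the formula into a crossing problem in the plane. Encoding a formula by series and parallel connections is a familiar idea; see \cite{abcdr} for grid graphs. We need a continuous version with a short description.

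A \emph{network} with $N$ gates is a list of rational linear forms $L_1,\dots,L_{N+1}$. On input $\xi\in R^3$ it computes
\[
\bar g_j=L_j(\xi,\bar g_1,\dots,\bar g_{j-1})^+\quad(1\le j\le N),\qquad F(\xi)=L_{N+1}(\xi,\bar g).
\]
The function $F$ is Lipschitz and positively homogeneous. We write $\xi=(\rho,\eta,\sigma)$, and think of $\rho$ as a scale, $\eta$ as height and $\sigma$ as the horizontal coordinate.

\begin{lemma}\label{picture}
From a formula $\Phi$ as in Theorem \ref{qbf} one can compute in polynomial time a network for which $F_1(\eta,\sigma)=F(1,\eta,\sigma)$ has the following properties.
\begin{enumerate}[(i)]
\item $F_1>0$ outside the strip $2<\sigma<4$ and the diamond $|\sigma|+|\eta-2|\le3/4$.
\item $F_1(2,\sigma)\le4|\sigma|-3$, and $F_1\ge-1$ wherever $\eta\ge3$.
\item If $\Phi$ is true, there are $\delta>0$ and a polygonal curve in the strip, running from $\eta=0$ to $\eta=+\infty$, on which $F_1\le-\delta$.
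\item If $\Phi$ is false, there is a polygonal curve in the band $3<\eta<5$, running from $\sigma=0$ to $\sigma=+\infty$, on which $F_1>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Represent true by $1$ and false by $-1$. Then $\phi$ is a minimum of maxima of terms $\pm a_i$, and so is defined for all real arguments. Let $\epsilon=3^{-k-1}$ and $\clip(a)=\max(-1,\min(1,a))$. Put $G_k(a;u,v)=-\phi(a)$. For $i=k,\dots,1$ and $a\in R^{i-1}$, define $G_{i-1}(a;u,v)$ to be
\[
\begin{array}{ll}
\max\{G_i(a,\clip(3u);\,3|u|-2,\,v),\ 1+\epsilon-3|u|\}&\text{if }Q_i=\exists,\\[1mm]
\min\{G_i(a,\clip(3v);\,u,\,3|v|-2),\ 3|v|-1-\epsilon\}&\text{if }Q_i=\forall .
\end{array}
\]
Fix $a\in\{-1,1\}^i$ and substitute it for the first $i$ variables of $\Phi$. We claim the following about the square $|u|,|v|\le1$.
\begin{itemize}
\item[--] If the remaining formula is true, a polygonal curve joins $v=-1$ to $v=1$, with $G_i<0$ and $|u|\le1-3^{i-k}$ on it.
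\item[--] If it is false, a polygonal curve joins $u=-1$ to $u=1$, with $G_i>0$ and $|v|\le1-3^{i-k}$ on it.
\end{itemize}
For $i=k$ take a coordinate axis. To pass from $i$ to $i-1$, let $Q_i=\exists$. For $a_i=\pm1$, the map $(u',v)\mapsto(a_i(u'+2)/3,v)$ sends the square onto its right or left third. There $\clip(3u)=a_i$ and $3|u|-2=u'$.

If one value of $a_i$ gives a true formula, take the image of its curve. On this image $1+3^{i-k}\le3|u|\le3-3^{i-k}$. So both terms of the maximum are negative, and the bound on $|u|$ holds. If both values give false formulas, take the images of both curves and join their inner ends by a segment. The segment lies in $|u|\le1/3$, where $G_{i-1}\ge\epsilon$. The case $Q_i=\forall$ follows by exchanging $u$ with $v$ and reversing signs. This proves the claim.

Now let
\[
\begin{aligned}
P(\eta,\sigma)&=\max\{G_0(\sigma-3,\clip(\eta-4)),\ |\sigma-3|-1+\epsilon\},\\
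F_1(\eta,\sigma)&=\min\{P(\eta,\sigma),\ 4|\sigma|+4|\eta-2|-3\}.
\end{aligned}
\]
Properties (i) and (ii) can be read from these formulas. For (iii), extend the curve of the claim vertically at both ends. The function $P$ is negative on the curve and constant on each extension. For (iv), extend the curve horizontally and use (i).

Each $G_i$ is called only once. Hence $F_1$ is computed by polynomially many affine operations, maxima and minima. These can be written with $\max(a,b)=b+(a-b)^+$. Multiplying every additive constant by $\rho$ gives the network.
\end{proof}

In a complementarity system each gate receives an unknown threshold from the right-hand side. To test these thresholds we add an input $m$ that drives all gates in the same direction. By adding a gate we may assume that $L_1=0$. Let $D\ge1$ be an integer of polynomial size that bounds the sum of the absolute values of the coefficients of each $L_j$. Put
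\[
\kappa_j=(4D)^j,\qquad C=N(4D)^{N+1}.
\]
For thresholds $c\in R^N$ with $c\ge0$, and for $m\in R$, $\xi\in R^3$, define
\begin{equation}\label{gates}
\ell_j=\kappa_jm+L_j(\xi,g_1,\dots,g_{j-1}),\qquad g_j=(\ell_j-c_j)^+,
\end{equation}
\[
\Delta=\sum_j(\ell_j-g_j)=\sum_j\min(\ell_j,c_j).
\]

\begin{lemma}\label{estimates}
For every $c\ge0$ the following hold.
\begin{enumerate}[(i)]
\item Each $\ell_j$ is piecewise linear in $m$, with all slopes at least $1$.
\item $\Delta$ is $C$-Lipschitz in $\xi$ for the norm $\|\cdot\|_1$.
\item $|\ell_j|\le C(|m|+\|\xi\|_1)$.
\item $|L_{N+1}(\xi,g)-F(\xi)|\le C(|m|+\|c\|_\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$ and the identity $2D\kappa_{j-1}=\kappa_j/2$. If the earlier gates have slopes in $[0,2\kappa_{j-1}]$ with respect to $m$, then the slopes of $\ell_j$ lie in $[\kappa_j/2,2\kappa_j]$. This gives (i). Each $\ell_j$ is $D^j$-Lipschitz in $\xi$, which gives (ii). Since $0\le g_j\le|\ell_j|$, we get $|\ell_j|\le2\kappa_j(|m|+\|\xi\|_1)$, which gives (iii). Finally,
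\[
|g_j-\bar g_j|\le\kappa_j|m|+c_j+D\max_{i<j}|g_i-\bar g_i|\le2\kappa_j(|m|+\|c\|_\infty),
\]
and (iv) follows.
\end{proof}

The next theorem is the main construction. Its path raises the inputs of the network in two passes. Between the passes it lowers $m$, and it can go on only if every gate is still active. This bounds all thresholds before the computation begins.

\begin{theorem}\label{machine}
From a formula $\Phi$ one can compute in polynomial time a rational forward system that is ascending if $\Phi$ is false and descending if $\Phi$ is true.
\end{theorem}
\begin{proof}
Take the network of Lemma \ref{picture}. The parameter is $x$, and the $N+9$ variables are
\[
g_1,\dots,g_N,\qquad \rho,\eta,\sigma,\nu,\qquad \hat x,\hat\rho,\hat\eta,\hat\sigma,y .
\]
Put $\xi=(\rho,\eta,\sigma)$ and $m=x-\nu$. Regard $\ell_j$ and $\Delta=\sum_j(\ell_j-g_j)$ as linear forms in $x$ and the variables. The right-hand side is $b=(c,\alpha,\beta)$. The slack of $g_j$ is $c_j+g_j-\ell_j$, and the other slacks are
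\begin{equation}\label{system}
\begin{aligned}
w_\rho&=\alpha_0+\hat x-x,\qquad& w_{\hat x}&=\beta_0-2\Delta-\nu+3C(\rho+\eta+\sigma),\\
w_\eta&=\alpha_1+\hat\rho-\rho,& w_{\hat\rho}&=\beta_1-m,\\
w_\sigma&=\alpha_2+\hat\eta-\eta,& w_{\hat\eta}&=\beta_2-\rho,\\
w_\nu&=\alpha_3+\hat\sigma-\sigma,& w_{\hat\sigma}&=\beta_3+y-\eta,\\
&& w_y&=\beta_4+8C^2m+L_{N+1}(\xi,g).
\end{aligned}
\end{equation}
The linear form is
\[
\lambda=\nu+\hat x+\hat\rho+\hat\eta+\hat\sigma+y-13C\eta .
\]
The sign and complementarity conditions for $g_j$ say exactly that $g_j=(\ell_j-c_j)^+$. So $g$ is always the continuous function of $(m,\xi)$ given by (\ref{gates}), and we omit it when describing the path. Let $b>0$ be generic.

\medskip\noindent\emph{Step 1: exits.} Each of the variables $\hat x,\hat\rho,\hat\eta,\hat\sigma,y$ occurs in only one slack, with coefficient $+1$. These are the slacks of $\rho,\eta,\sigma,\nu,\hat\sigma$, respectively. Suppose that the path arrives at a point where a variable in the first list has zero slack and the corresponding variable in the second list is zero. The former can then be raised without bound while $x$ and all other variables stay fixed. By Lemma \ref{curve}, the path ends in this ray. We call it an \emph{exit}. On an exit, $\lambda\to+\infty$.

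\medskip\noindent\emph{Step 2: the first pass.} The path raises $x$ to $\alpha_0$, then $\rho$ to $\alpha_1$, then $\eta$ to $\alpha_2$, and then $\sigma$ to $\alpha_3$, unless a slack in the right column of (\ref{system}) vanishes first.

The slack $w_y$ may vanish during any of these moves. The slacks $w_{\hat x}$ and $w_{\hat\rho}$ may vanish during the first, $w_{\hat\eta}$ during the second, and $w_{\hat\sigma}$ during the third. Each of these events gives an exit. There is no other event, because by Lemma \ref{estimates}(ii) the slack $w_{\hat x}$ grows at rate at least $C\ge1$ during the last three moves. If the pass is completed, then at its end
\begin{equation}\label{first}
\alpha_0<\beta_1,\quad\alpha_1<\beta_2,\quad\alpha_2<\beta_3,\quad w_{\hat x}>\alpha_1+\alpha_2+\alpha_3 .
\end{equation}

\medskip\noindent\emph{Step 3: the test.} Now $\nu$ increases and $m$ decreases. In the right column only $w_y$ and $w_{\hat x}$ can vanish. If neither does, then $\nu\to\infty$ and $\lambda\to+\infty$. If $w_y$ vanishes first, we have an exit.

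As long as $\ell_j\ge c_j$ for all $j$, we have $\Delta=e^Tc$, and $w_{\hat x}$ decreases at rate $1$. Once $\ell_j<c_j$ for some $j$, Lemma \ref{estimates}(i) shows that this remains so and that $w_{\hat x}$ increases at rate at least $1$. Hence $w_{\hat x}$ can vanish only while all $\ell_j\ge c_j$.

Suppose that it does so, at $\nu=\nu_0$. By (\ref{first}), $\nu_0>\alpha_1+\alpha_2+\alpha_3=\|\xi\|_1$. Since $\kappa_1m=\ell_1\ge c_1$, we also have $m=\alpha_0-\nu_0>0$. Thus $|m|+\|\xi\|_1<\alpha_0<\beta_1$. Lemma \ref{estimates}(iii) now gives
\begin{equation}\label{tested}
\|c\|_\infty\le C\beta_1,\qquad\alpha_1+\alpha_2+\alpha_3<\beta_1 .
\end{equation}

\medskip\noindent\emph{Step 4: the second pass.} Next $\hat x$ and $x$ increase together, with $\nu=\nu_0$, until $m=\beta_1$. All $\ell_j$ increase, so $\Delta=e^Tc$ and $w_{\hat x}=0$ throughout. From then on we keep $m=\beta_1$ and $w_{\hat x}=w_\rho=0$, that is,
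\begin{equation}\label{absorb}
\nu=\beta_0-2\Delta+3C(\rho+\eta+\sigma),\qquad x=\beta_1+\nu,\qquad\hat x=x-\alpha_0 .
\end{equation}
Here $\Delta$ depends only on $\xi$. We always have $\Delta\le e^Tc$. So for every $\xi\ge(\alpha_1,\alpha_2,\alpha_3)$ these formulas give $\nu\ge\nu_0>0$, $x>0$ and $\hat x>0$.

Subject to (\ref{absorb}), the path raises $\hat\rho$ and $\rho$ together until $\rho=\beta_2$. It then raises $\hat\eta$ and $\eta$ together until $\eta=\beta_3$. The three moves of this pass can be interrupted only by $w_y=0$, which gives an exit.

Put $\gamma=\beta_4+8C^2\beta_1$. When $m=\beta_1$, Lemma \ref{estimates}(iv) and (\ref{tested}) show that $L_{N+1}(\xi,g)$ differs from $F(\xi)$ by at most $2C^2\beta_1\le\gamma/4$. Therefore
\begin{equation}\label{margin}
F(\xi)+\tfrac34\gamma\ \le\ w_y\ \le\ F(\xi)+\tfrac54\gamma .
\end{equation}

\medskip\noindent\emph{Step 5: the last stage.} After the second pass $\hat\sigma$ becomes positive. All slacks in (\ref{system}) except $w_y$ are now zero, and
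\[
\rho=\beta_2,\qquad\eta=\beta_3+y,\qquad\sigma=\alpha_3+\hat\sigma .
\]
The whole state is a piecewise linear function of $(\eta,\sigma)$. The variables $\rho,\eta,\sigma,\nu,\hat x,\hat\rho,\hat\eta$ stay positive. So the path traces a curve in the quadrant $\eta\ge\beta_3$, $\sigma\ge\alpha_3$, starting at its corner, on which
\begin{equation}\label{plane}
w_y\ge0,\qquad\text{and}\qquad w_y=0\ \text{ whenever }\eta>\beta_3 .
\end{equation}
The path can leave this stage only if $\hat\sigma$ returns to $0$. It cannot revisit the corner, so at such a point $y>0$ and $w_y=0$. This gives an exit.

In all cases $x>0$ after the first point. Hence we have a forward system. Moreover, $\lambda\to+\infty$ unless the final ray belongs to the last stage.

\medskip\noindent\emph{Step 6: $\Phi$ is false.} We show that $\eta$ is bounded in the last stage. A final ray in that stage then has $\hat\sigma\to\infty$, so $\lambda\to+\infty$ and the system is ascending.

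Let $\beta_3<3\beta_2$. Scale the curve of Lemma \ref{picture}(iv) by $\beta_2$. On it $\eta>\beta_3$, and $w_y>0$ by (\ref{margin}). By (\ref{plane}) the path does not meet this curve. The path starts below it, so $\eta<5\beta_2$ throughout.

Let $\beta_3\ge3\beta_2$. We claim that $\gamma\ge2\beta_2$. If $\alpha_2\ge2\beta_2$, this follows from $\gamma>\beta_1>\alpha_2$. Otherwise the second pass went through $\xi=(\beta_2,2\beta_2,\alpha_3)$. At that point Lemma \ref{picture}(ii) and (\ref{margin}) give
\[
0\le w_y\le4\alpha_3-3\beta_2+\tfrac54\gamma\le-3\beta_2+\tfrac32\gamma ,
\]
since $4\alpha_3<4\beta_1\le\gamma/4$. This proves the claim. In the last stage $\eta\ge3\beta_2$, so Lemma \ref{picture}(ii) and (\ref{margin}) give $w_y\ge-\beta_2+\frac34\gamma>0$. Hence $\eta=\beta_3$ throughout.

\medskip\noindent\emph{Step 7: $\Phi$ is true.} Take $\alpha_0=1$, $\beta_0=1/2$, $\beta_1=2$, $\beta_3=1$ and $\beta_2>1$. Take $\alpha_1,\alpha_2,\alpha_3$ and $c$ positive and very small. Then none of $w_{\hat x},w_{\hat\rho},w_{\hat\eta},w_{\hat\sigma}$ vanishes in the first pass. By Lemma \ref{estimates}(i) and (iii), during the test $\ell_j\ge m-C\|\xi\|_1>c_j$ as long as $m\ge1/3$. So $w_{\hat x}$ vanishes at some $\nu_0$ close to $1/2$.

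Before the last stage, $w_y-\beta_4$ has a lower bound independent of $\beta_2$ and $\beta_4$. Until $m$ reaches $\beta_1$, this holds because all variables are bounded. After that it follows from Lemma \ref{estimates}(iv), because $\eta,\sigma\le1$, $F$ is Lipschitz and $F(\rho,0,0)\ge0$. Choose $\beta_4$ so large that $w_y>1$ before the last stage. The path then reaches that stage. Finally choose $\beta_2$ so large that $\delta\beta_2>\frac54\gamma$, with $\delta$ from Lemma \ref{picture}(iii). All these conditions persist in a neighbourhood of the chosen $b$. Take any generic $b$ in that neighbourhood.

Scale the strip, the diamond and the curve of Lemma \ref{picture}(iii) by $\beta_2$. By (\ref{margin}) and (\ref{plane}), each point of the last stage lies on the line $\eta=\beta_3$, in the strip or in the diamond. The diamond is at a positive distance from the other two sets, so the path never enters it. Since the strip does not meet the line $\sigma=\alpha_3$, the variable $\hat\sigma$ never returns to $0$. Thus the final ray belongs to the last stage.

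On the scaled curve, $w_y\le-\delta\beta_2+\frac54\gamma<0$. The path starts to the left of this curve and cannot meet it. So $\sigma<4\beta_2$ throughout, and $\eta\to\infty$ on the final ray. By (\ref{absorb}) and Lemma \ref{estimates}(ii), both $\nu$ and $\hat x$ are at most $5C\eta+O(1)$ on this ray. Also $\hat\eta,y\le\eta$, while $\hat\rho$ and $\hat\sigma$ are bounded. Hence
\[
\lambda\le(10C+2-13C)\eta+O(1)\to-\infty ,
\]
and the system is descending.
\end{proof}

We now combine the three constructions.

\begin{theorem}\label{main}
Consider Lemke's algorithm with covering vector $e$ and lexicographic tie-breaking.
\begin{enumerate}[(i)]
\item Deciding whether it processes a given rational matrix is PSPACE-complete. This remains true for the completely hidden $Z$-matrices of the form (\ref{A}).
\item Deciding whether it solves a given rational matrix is PSPACE-complete.
\end{enumerate}
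\end{theorem}
\begin{proof}
Both problems are in PSPACE by Lemma \ref{generic}. Given $\Phi$, Theorems \ref{machine} and \ref{start} produce in polynomial time a matrix $B$ that the algorithm solves if and only if $\Phi$ is false. Theorem \ref{border} then produces a matrix of the form (\ref{A}) that the algorithm processes if and only if $\Phi$ is false. Since PSPACE is closed under complement, Theorem \ref{qbf} completes the proof.
\end{proof}

\begin{corol}
Suppose that a class of rational matrices lies in the polynomial hierarchy, and that the completely hidden $Z$-matrices in it are exactly those processed by this algorithm. Then the polynomial hierarchy equals PSPACE. If the class lies in NP or in coNP, then NP $=$ PSPACE.
\end{corol}
\begin{proof}
The reduction in Theorem \ref{main}(i) produces only completely hidden $Z$-matrices, so the class is PSPACE-hard.
\end{proof}

\begin{remk}
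Part (ii) of Theorem \ref{main} becomes easy for hidden $Z$-matrices. If the algorithm solves $A$, then $Az>0$ for some $z\ge0$. A hidden $Z$-matrix with this property is a $P$-matrix \cite{pang,jana}, and the algorithm solves every $P$-matrix \cite{cps}. So one linear program decides the question. The difficulty in part (i) lies entirely among the hidden $Z$-matrices whose game value is not positive.
\end{remk}

\begin{remk}
Let $d>0$ and $E=\operatorname{diag}(d)$. For generic $q$, the algorithm with covering vector $d$ makes the same pivots on LCP$(Eq,EA)$ as it does with $e$ on LCP$(q,A)$. If $A$ is completely hidden $Z$, so is $EA$. Hence Theorem \ref{main}, with the rows of (\ref{A}) scaled accordingly, holds for any positive covering vector computed in polynomial time from the order of the matrix.
\end{remk}

\section{Conclusion}
For a covering vector fixed in advance and lexicographic tie-breaking, the class of matrices processed by Lemke's algorithm is PSPACE-complete. Unless the polynomial hierarchy equals PSPACE, every sufficient condition in that hierarchy therefore misses some processable completely hidden $Z$-matrices. The difficulty comes from the path alone, since each feasible problem with a matrix of the form (\ref{A}) can be solved by inspection. Our proof does not determine the complexity of deciding whether a matrix is processed for some positive covering vector, or for all of them. We leave these two questions open.

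\end{document}
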